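# How Many Measurements per Pair Does Label Noise Cost in Causation Classification?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A causation classifier is trained on $n$ pairs of variables, each represented by $m$ measurements and a possibly wrong label. The chance of mislabeling may depend on the true label alone, on the distribution of the pair, or on the measurements shown to the annotator. We show that these mechanisms require different orders of $m$. When the kernel mean embeddings are separated with margin $\gamma$ and $n$ is large, the necessary and sufficient orders are $\gamma^{-1/2}$, $\gamma^{-1}$ and $\gamma^{-2}$, respectively. We determine the minimax risk for finite $n$, up to constants in the exponent, and attain it without knowing the misclassification probabilities. Mislabeling and finite sampling, each harmless alone, can together drive the minimax risk to $1/2$, even when the mislabeling probability is smaller than every power of $\gamma$.

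**Key words:** causation learning, kernel mean embedding, label noise, minimax risk, two-stage sampling.

## 1. Introduction

Deciding whether one variable causes another can be treated as a classification problem whose inputs are probability distributions. Lopez-Paz et al. (2015) developed this view through kernel mean embeddings, and Hu and Yi (in press) extended it to mislabeled training pairs. Their training data carry two errors: each distribution is replaced by a sample, and each label by a surrogate. In their bound for the naive classifier, the two errors contribute additively.

Hu and Yi assume instance-independent label noise. With two-stage sampling, this assumption can fail in two ways. An expert who labels a pair from subject knowledge may err more often for some *distributions* than for others. An annotator who looks at a scatter plot may err more often for some *samples*. We ask whether the distinction matters, and whether a slight violation of either kind changes the number of measurements needed per pair.

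Earlier work studies the two errors mostly in isolation. Szabó et al. (2016), Bachoc et al. (2023) and Fiedler (2026) give second-stage sample sizes that suffice for methods based on empirical embeddings. With exact inputs, bounded instance-dependent noise (Massart and Nédélec 2006) admits margin-based guarantees matching those known for instance-independent noise (Chandrasekaran et al. 2025). Unknown misclassification probabilities can also be handled in that case (Scott, Blanchard and Handy 2013; Reeve and Kabán 2019). Without labels, Tian, Kong and Valiant (2017) and Vinayak et al. (2019) identify the resolution $\max\{m^{-1},(m\log n)^{-1/2}\}$ for recovering a population of binomial parameters. That scale also appears below.

We contribute by (1) separating the three mislabeling mechanisms through matching upper and lower bounds, (2) quantifying how little dependence is needed to make learning fail, and (3) constructing classifiers that correct both errors. To our knowledge, the separation is new. It is information-theoretic and involves no computational assumption.

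Section 2 sets up the problem and Section 3 states the main results. Section 4 gives the lower bounds, Section 5 the correction methods, and Section 6 a discussion. All proofs are in the supplementary material after the references.

## 2. Learning Framework

### 2.1 Notation and Data

Let $k$ be a continuous kernel on a separable space $\mathcal Z$, with reproducing kernel Hilbert space $\mathcal H_k$ and mean embedding $\mu_k$. The pairs $(P_i,l_i)$, $i=1,\dots,n$, are drawn independently from a mother distribution, where $l_i\in\{-1,1\}$ is the causal label. Given $(P_i,l_i)$, the sample $\mathcal S_i=(Z_{i1},\dots,Z_{im})$ consists of independent draws from $P_i$. We observe independent copies $(\mathcal S_i,l_i^*)$, where $l_i^*$ is the reported label.

Let
$$\mathcal F=\{h\mapsto\langle w,h\rangle_{\mathcal H_k}+b:\ \|w\|_{\mathcal H_k}+|b|\le1\}.$$
We abbreviate $f(\mu_k(P))$ to $f(P)$ and $f(k(z,\cdot))$ to $f(z)$. As in Hu and Yi, the risk is $R(f)=\mathbb P\{\operatorname{sign}f(P)\ne l\}$. We impose the following conditions.

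(R1). $\sup_z k(z,z)\le1$, and there are four points $z$ for which the functions $k(z,\cdot)$ are linearly independent.

(R2). Some $f_0\in\mathcal F$ satisfies $lf_0(P)\ge\gamma$ almost surely.

(R3). $0<\gamma\le\gamma_0$ and $n\ge\gamma^{-6}$, where $\gamma_0$ is a small constant depending only on $k$.

Condition (R1) holds for the Gaussian kernel. It gives $|f(z)|\le1$ and $f(P)=\mathbb E\{f(Z)\mid P\}$ for $f\in\mathcal F$. Condition (R2) says that causation is identifiable from the embedding, with margin $\gamma$. The power in (R3) has not been optimized.

### 2.2 Three Mislabeling Mechanisms

Fix $\kappa\in(0,1/2]$, nominal probabilities $p_1,p_{-1}\in[1/2+\kappa,1]$, and $\delta\in[0,\kappa/2]$. We consider three nested models for $\mathbb P(l^*=l\mid P,\mathcal S,l)$.

(N1). It equals $p_l$.

(N2). It is a function of $(P,l)$ with values in $[p_l-\delta,p_l]$.

(N3). It is a function of $(P,\mathcal S,l)$ with values in $[p_l-\delta,p_l]$.

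Model (N1) is the instance-independent misclassification model of Hu and Yi, and it equals (N2) with $\delta=0$. For $j=1,2,3$, define
$$\mathcal R_j=\inf_{\hat f}\ \sup\ \mathbb E\{R(\hat f)\}.$$
The supremum is over mother distributions satisfying (R2) and mechanisms satisfying (N$j$). The infimum is over all procedures, which may be randomized and need not take values in $\mathcal F$. Guessing shows that $\mathcal R_j\le1/2$.

Throughout, $c$ and $C$ are positive constants that depend only on $k$ and $\kappa$ unless stated otherwise. We write
$$L=\log n,\qquad \Omega=\min\{m,\sqrt{mL}\},\qquad K=\min\{\log(1/\delta),L\},\qquad K_m=\min\{K,m\}.$$
Note that $1\le K_m\le\Omega$.

## 3. Minimax Theory for Causation Learning

Define
$$\Psi_1=\min\{L,\ m\sqrt\gamma,\ (m\gamma^2L^3)^{1/4}\},$$
$$\Psi_2=\min\{L,\ \Omega\gamma+\sqrt{\Omega\gamma K_m}\},\qquad \Psi_3=\min\{L,\ m\gamma^2\}.$$

**Theorem 1.** *Assume (R1)–(R3). For $j=1,2,3$,*

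*(a). $c\,e^{-C\Psi_j}\le\mathcal R_j\le C\,e^{-c\Psi_j}$;*

*(b). $\mathcal R_j\ge\frac12-C\Psi_j^{1/2}$.*

*For $j=3$, the lower bounds require $\delta>0$ and their constants depend on $\delta$. The upper bounds are attained by procedures that do not use $p_1$ or $p_{-1}$.*

Thus the minimax risk passes from that of guessing to zero at a critical order of $m$. The next theorem identifies that order.

**Theorem 2.** *Consider any sequence of $(n,m,\gamma,\delta)$ satisfying (R1)–(R3) with $n\to\infty$, and let*
$$m_1=\max\Big\{\frac1{\sqrt\gamma},\frac1{\gamma^2L^3}\Big\},\qquad m_2=\max\Big\{\frac1{\sqrt\gamma},\frac1{\gamma K},\frac1{\gamma^2K^2L}\Big\}.$$

*(a). For $j=1,2$, $\mathcal R_j\to0$ if and only if $m/m_j\to\infty$. Moreover, $\mathcal R_j\to1/2$ if $m/m_j\to0$.*

*(b). $\mathcal R_3\to0$ if $m/\max\{\delta^2\gamma^{-2},\gamma^{-1},(\gamma^2L)^{-1}\}\to\infty$, and $\mathcal R_3\to1/2$ if $m/\max\{\delta^2\gamma^{-2},m_2\}\to0$.*

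Both theorems are proved in Section S5. The two orders in part (b) both equal $\delta^2/\gamma^2$ when $\delta^2\ge\max\{\gamma,1/L\}$, and they never differ by more than a factor $K^2$. Table 1 displays the case of fixed $\delta>0$.

Table 1: *Critical order of $m$ as $\gamma\to0$, for fixed $\delta>0$*

| Mislabeling may depend on | $n$ polynomial in $1/\gamma$ | $n$ unlimited |
|---|---|---|
| the true label only | $\gamma^{-2}/\log^3n$ | $\gamma^{-1/2}$ |
| also the distribution | $\gamma^{-2}/\log n$ | $\gamma^{-1}$ |
| also the sample | $\gamma^{-2}$ | $\gamma^{-2}$ |

We make three comments. First, (N1) includes clean labels. Instance-independent noise therefore leaves the order of $m$ unchanged, even if its probabilities are unknown. For comparison, once $\mathcal F$ is rescaled by $1/\gamma$, the bound in Theorem 5 of Hu and Yi contains a term of order $\gamma^{-1}(\log n/m)^{1/2}$. It is small only when $m\gg\gamma^{-2}\log n$.

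Second, the threshold under (N2) depends on $\delta$ only through $\log(1/\delta)$. Approximate instance-independence thus gives little of the benefit of exact instance-independence.

Third, the two errors are not additive for the minimax risk. Take $p_1=p_{-1}=1$, let $\gamma\to0$, and set
$$m=\lceil\gamma^{-3/4}\rceil,\qquad n=\lceil e^m\rceil,\qquad\delta=\exp(-\gamma^{-1/5}).$$
With clean labels, the minimax risk tends to zero. With noisy labels and exact embeddings, it also tends to zero (see Section S2). With both errors, $\mathcal R_2\to1/2$, although no label is wrong with probability above $\delta$. The same three conclusions hold for polynomial $n$, with $n=\lceil\gamma^{-6}\rceil$, $m=\lceil(\gamma L)^{-2}\rceil$ and $\delta=1/L$.

## 4. Impact of Dependent Mislabeling

**Theorem 3.** *Assume (R1)–(R3). Then*

*(a). $\mathcal R_2\ge ce^{-C\Psi_2}$ and $\mathcal R_2\ge\frac12-C(\Omega\gamma K_m)^{1/3}$;*

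*(b). for $\delta>0$,*
$$\mathcal R_3\ge\big\{2+C\delta^{-1}\min(1,\gamma\sqrt m)\,e^{Cm\gamma^2}\big\}^{-1}.$$

The proof is in Sections S3 and S4, and uses only distributions supported on four points.

Part (a) has the following interpretation. Under (N1), the noise can be inverted, and locating the boundary amounts to finding the endpoint of each class. A test function for one class may then be enormous on the other class. Under (N2), an unknown fraction $\delta$ of the other class leaks in, which limits the test function to size $1/\delta$ there. That limit restricts how quickly the function can vary near the boundary.

## 5. Correcting Sampling and Mislabeling Effects

### 5.1 Correcting for the Sample

For $x\in\mathbb R^m$, with $\mathrm i=\sqrt{-1}$, let
$$H(x)=\frac1{m!}\int_0^\infty e^{-s}\prod_{j=1}^m(s+\mathrm ix_j)\,ds.$$
For a real trigonometric polynomial $G(t,t')=\sum c_{\nu\nu'}e^{\mathrm i(\nu t+\nu't')}$, we estimate $G(f(P),f'(P))$ by
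$$\hat G(f,f';\mathcal S)=\operatorname{Re}\sum c_{\nu\nu'}H\big(\{\nu f(Z_j)+\nu'f'(Z_j)\}_{j=1}^m\big).\tag{5.1}$$
We drop $f'$ when $G$ has one argument. This follows the corrected-score principle of Stefanski (1989) and Nakamura (1990). Cesa-Bianchi, Shalev-Shwartz and Shamir (2011) likewise use products of replicates to debias analytic losses.

Our trigonometric losses are built from the smoothed sign function
$$u_N(t)=\frac1{A_N}\int_0^t\frac{\sin^2(Nv)}{\sin^2v}\cos v\,dv,$$
where $A_N$ is chosen so that $u_N(\pi/2)=1$. All minimizers below are measurable minimizers over $\mathcal F$, up to an error $1/n$. If a prescribed degree $d$ is zero, any classifier may be used.

### 5.2 A Saddle-Point Classifier

Let $T_d$ be the Chebyshev polynomial of degree $d$. Set
$$d=\lfloor K_m/400\rfloor,\qquad N=\lfloor\min\{\Omega/K_m,1/\gamma\}\rfloor,\qquad\tau=N\gamma/5,$$
$$q(t)=\frac{T_d\{1+\tau-u_N(t)\}^2}{T_d(1+\tau)^2},\qquad G_a(t,t')=q(at)\{1-q(at')\}.$$
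The square-root gain from Chebyshev polynomials is familiar in margin-based learning (Klivans and Servedio 2008). Let $\hat f_1$ minimize
$$\hat V(f)=\sum_{a=\pm1}\ \inf_{0\le r\le1/2}\ \sup_{f'\in\mathcal F}\ \frac1n\sum_{i=1}^n\big(I\{l_i^*=a\}-r\big)\hat G_a(f,f';\mathcal S_i).\tag{5.2}$$
Here $r$ stands for an unknown misclassification probability. Hu and Yi suggest maximizing a corrected risk over such probabilities. In (5.2) we minimize over them instead, and the second classifier $f'$ guards against overcorrection.

### 5.3 Classifiers Based on Symmetric Losses

Let $B_d(x)$ be the probability that a sum of $2d+1$ independent signs with mean $x$ is negative. This is the usual amplifying polynomial (e.g., Diakonikolas et al. 2010). With $N=\lfloor1/\gamma\rfloor$ and $d_0=\lfloor\min(\Omega\gamma,L)/600\rfloor$, put
$$\varphi(t)=B_d\{u_N(t)\},\qquad\psi(t)=\min\{1,\max(0,\tfrac12-t/\gamma)\}.$$
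For both losses, the values at $t$ and $-t$ sum to one. This is the noise-tolerance condition of Ghosh, Manwani and Sastry (2015).

Let $\hat f_2$ minimize $n^{-1}\sum_i\hat\varphi(l_i^*f;\mathcal S_i)$, with $d=d_0$. Let $\hat f_3$ minimize $n^{-1}\sum_i\psi(l_i^*\bar f_i)$, where $\bar f_i=m^{-1}\sum_jf(Z_{ij})$.

A fourth classifier is needed only for Theorem 2(b), and it alone uses the nominal probabilities. For $1\le d\le d_0$, let
$$M=\lfloor\min\{\sqrt m/16,1/\gamma\}\rfloor,\qquad\lambda=M\gamma,\qquad\chi(t)=\varphi(t)\{6\lambda\varphi(-t)-u_M(t)\}.$$
Write $\chi_e$ for the even part of $\chi$, and let $\tilde l_i=(l_i^*-p_1+p_{-1})/(p_1+p_{-1}-1)$ be the label corrected as in Natarajan et al. (2013). Let $\hat f_4$ minimize
$$\frac1n\sum_{i=1}^n\big\{\hat\chi_e(f;\mathcal S_i)-\tfrac12\tilde l_i\,\hat u_M(f;\mathcal S_i)\big\}.\tag{5.3}$$
In (5.3), the potentially large term $\hat\chi_e$ does not involve the labels, so it cannot amplify their errors.

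**Theorem 4.** *Assume (R1)–(R3). Then*

*(a). under (N2), $\mathbb ER(\hat f_1)\le C\exp[-c\min\{K_m,\sqrt{\Omega\gamma K_m}\}]$;*

*(b). under (N2), $\mathbb ER(\hat f_2)\le C\exp[-c\min\{L,\Omega\gamma\}]$;*

*(c). under (N3), $\mathbb ER(\hat f_3)\le Ce^{-c\Psi_3}$;*

*(d). under (N3), for $1\le d\le d_0$,*
$$\mathbb ER(\hat f_4)\le Cd\Big\{e^{-d/100}+\frac{\delta}{\min(1,\gamma\sqrt m)}\Big\}.$$

The proof is in Sections S1 and S2.

## 6. Discussion

The way labels are collected determines how far additional pairs can compensate for short samples. If annotators see the measurements later used for training, a fixed amount of sample-dependent error forces order $\gamma^{-2}$ measurements per pair in the worst case, however large $n$ is. If they see an independent sample from the same pair, (N3) becomes (N2), and with enough pairs the critical order falls to $\gamma^{-1}$.

The results have limitations. As in Hu and Yi, the risk is evaluated at the exact embedding of a new pair, so $m$ counts training measurements only. We assume separability, our procedures are tuned using $\gamma$ and $\delta$, and we make no claim of computational efficiency. The constants in the exponents remain undetermined, as does the factor $K^2$ in Theorem 2(b) for very small $\delta$.

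## References

Bachoc, F., L. Béthune, A. González-Sanz, and J.-M. Loubes (2023). Improved learning theory for kernel distribution regression with two-stage sampling. arXiv:2308.14335.

Cesa-Bianchi, N., S. Shalev-Shwartz, and O. Shamir (2011). Online learning of noisy data. *IEEE Transactions on Information Theory 57*.

Chandrasekaran, G., V. Kontonis, K. Stavropoulos, and K. Tian (2025). Learning noisy halfspaces with a margin: Massart is no harder than random. arXiv:2501.09851.

Diakonikolas, I., P. Gopalan, R. Jaiswal, R. Servedio, and E. Viola (2010). Bounded independence fools halfspaces. *SIAM Journal on Computing 39*.

Fiedler, C. (2026). Statistical learning theory for distributional classification. arXiv:2601.14818.

Ghosh, A., N. Manwani, and P. S. Sastry (2015). Making risk minimization tolerant to label noise. *Neurocomputing 160*.

Hu, P. and G. Y. Yi (in press). Addressing label noise in causation classification via kernel embeddings. *Statistica Sinica*, doi:10.5705/ss.202023.0202.

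Klivans, A. and R. Servedio (2008). Learning intersections of halfspaces with a margin. *Journal of Computer and System Sciences 74*.

Lopez-Paz, D., K. Muandet, B. Schölkopf, and I. Tolstikhin (2015). Towards a learning theory of cause-effect inference. In *International Conference on Machine Learning*.

Massart, P. and É. Nédélec (2006). Risk bounds for statistical learning. *Annals of Statistics 34*.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*.

Moitra, A. and M. Saks (2013). A polynomial time algorithm for lossy population recovery. In *Foundations of Computer Science*.

Nakamura, T. (1990). Corrected score function for errors-in-variables models. *Biometrika 77*.

Natarajan, N., I. S. Dhillon, P. Ravikumar, and A. Tewari (2013). Learning with noisy labels. In *Advances in Neural Information Processing Systems*.

Polyanskiy, Y., A. T. Suresh, and Y. Wu (2017). Sample complexity of population recovery. In *Conference on Learning Theory*.

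Reeve, H. W. J. and A. Kabán (2019). Classification with unknown class-conditional label noise on non-compact feature spaces. arXiv:1902.05627.

Scott, C., G. Blanchard, and G. Handy (2013). Classification with asymmetric label noise: Consistency and maximal denoising. In *Conference on Learning Theory*.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics – Theory and Methods 18*.

Szabó, Z., B. K. Sriperumbudur, B. Póczos, and A. Gretton (2016). Learning theory for distribution regression. *Journal of Machine Learning Research 17*.

Tian, K., W. Kong, and G. Valiant (2017). Learning populations of parameters. In *Advances in Neural Information Processing Systems*.

Vinayak, R. K., W. Kong, G. Valiant, and S. Kakade (2019). Maximum likelihood estimation for learning populations of parameters. In *International Conference on Machine Learning*.

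# Supplementary Material

## S1. Properties of the Corrected Losses

**Lemma S1.** *Let $|t|\le m/8$ and $y\in[-1,1]^m$.*

*(a). If the $y_j$ are independent with mean $\theta$, then $|\mathbb EH(ty)-e^{\mathrm it\theta}|\le|t|^{m+1}/(m+1)!$.*

*(b). $|\partial H(ty)/\partial y_j|\le4|t|m^{-1}e^{32t^2/m}$.*

*(c). If $1\le|t|\le\sqrt m/8$, then $|H(ty)-e^{\mathrm it\bar y}|\le C|t|/\sqrt m$, where $\bar y=m^{-1}\sum_jy_j$.*

*Proof.* (a) By independence,
$$\mathbb EH(ty)=\frac1{m!}\int_0^\infty e^{-s}(s+\mathrm it\theta)^mds=\sum_{j=0}^m\frac{(\mathrm it\theta)^j}{j!}.$$
Taylor's theorem gives the claim.

(b) The derivative has modulus at most $(|t|/m!)\int_0^\infty e^{-s}(s^2+t^2)^{(m-1)/2}ds$. For $s\ge m/8$, we have $(s^2+t^2)^{(m-1)/2}\le s^{m-1}e^{32t^2/m}$, so this range contributes at most $|t|m^{-1}e^{32t^2/m}$. The remaining range contributes at most $|t|(\sqrt2m/8)^{m-1}/m!\le e|t|/m$.

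(c) Write $H(ty)=\mathbb E_s\prod_j(1+\mathrm ity_j/s)$, where $s$ has the Gamma$(m+1,1)$ distribution. The event $s<m/8$ contributes at most $2(\sqrt2m/8)^m/m!\le2^{1-m}$ to the difference. On its complement, the inequality $|(1+\mathrm ix)e^{-\mathrm ix}-1|\le x^2/2$ gives
$$\Big|\prod_j(1+\mathrm ity_j/s)-e^{\mathrm it\bar y}\Big|\le e^{32t^2/m}-1+\frac{8|t||s-m|}{m}.$$
Finally, $\mathbb E_s|s-m|\le\sqrt{m+2}$. ∎

**Lemma S2.** *Suppose the frequencies of $G$ satisfy $|\nu|+|\nu'|\le D$, where $1\le D\le\min\{\Omega/50,L/\gamma\}$. Then, for $f,f'\in\mathcal F$,*
$$|\mathbb E\{\hat G(f,f';\mathcal S)\mid P,l\}-G(f(P),f'(P))|\le e^{-m}\|G\|_\infty.$$
*Moreover, for any $W:\{-1,1\}\to[-1,1]$,*
$$\mathbb E\sup_{f,f'\in\mathcal F}\Big|\frac1n\sum_iW(l_i^*)\hat G(f,f';\mathcal S_i)-\mathbb E\{W(l^*)\hat G(f,f';\mathcal S)\}\Big|\le Cn^{-1/7}\|G\|_\infty.$$

*Proof.* Parseval's identity and the Cauchy–Schwarz inequality give $\sum|c_{\nu\nu'}|\le(2D+1)\|G\|_\infty$. Since $\mathcal F$ is convex and symmetric, each $\nu f+\nu'f'$ equals $Dg$ for some $g\in\mathcal F$. The first claim follows from Lemma S1(a), because $(2D+1)(e/50)^{m+1}\le e^{-m}$.

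For the second claim we use the inequality of Maurer (2016). If $h_1,\dots,h_n$ are $A$-Lipschitz on Euclidean $\mathbb R^m$, then for any bounded set of arrays $(y_{ij})$,
$$\mathbb E\sup_y\sum_i\epsilon_ih_i(y_i)\le\sqrt2A\,\mathbb E\sup_y\sum_{i,j}\epsilon_{ij}y_{ij},$$
where the $\epsilon$'s are independent uniform signs.

By Lemma S1(b) and $32D^2/m\le0.013L$, the map $y\mapsto H(Dy)$ is Lipschitz on the cube with $A=4Dn^{0.013}/\sqrt m$. Extend it to $\mathbb R^m$ by projecting onto the cube. We also have $H(0)=1$, $0\in\mathcal F$, and
$$\mathbb E\sup_{g\in\mathcal F}\sum_{i,j}\epsilon_{ij}g(Z_{ij})\le2\sqrt{nm}.$$
Apply symmetrization and Maurer's inequality to the real and imaginary parts of $W(l_i^*)\{H(Dy)-1\}$, and treat the constant term separately. The expected uniform deviation for each frequency is then at most $CDn^{0.013-1/2}$. Summing over frequencies gives $CD^2n^{0.013-1/2}\|G\|_\infty$. This proves the claim, since $D\le Ln^{1/6}$ by (R3). ∎

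**Lemma S3.** *The function $u_N$ is an odd trigonometric polynomial of degree $2N-1$, with $|u_N|\le1$ and total variation $4$ per period. For $0<t\le1$,*
$$\tfrac15\min(1,Nt)\le u_N(t)\le3Nt,\qquad1-u_N(t)\le4/(Nt).$$

*Proof.* We have $\sin^2(Nv)/\sin^2v=\sum_{|j|<N}(N-|j|)e^{2\mathrm ijv}$. This gives the degree and the bound $A_N\le N\pi/2$. The function $u_N$ increases on $[-\pi/2,\pi/2]$ and satisfies $u_N(\pi-t)=u_N(t)$, which gives its range and variation.

The integrand defining $u_N$ is at most $N^2$, and on $[0,1/N]$ it is at least $N^2\cos(1)\sin^2(1)\ge0.38N^2$. Hence $A_N\ge0.38N$, and the first two inequalities follow. The last follows from $1-u_N(t)\le1/(A_N\sin t)$. ∎

## S2. Proof of Theorem 4

**Part (a).** We may assume $d\ge1$. Put $\varepsilon=T_d(1+\tau)^{-2}$. Since $T_d(1+\tau)\ge(1+\sqrt{2\tau})^d/2$ and $\tau\le1/5$, we have $\varepsilon\le4e^{-2d\sqrt\tau}$. Also $d\ge K_m/800$ and $\tau\ge\min(1,\Omega\gamma/K_m)/10$, so
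$$\varepsilon\le4\exp[-c\min\{K_m,\sqrt{\Omega\gamma K_m}\}].\tag{S.1}$$
We may therefore assume $\varepsilon\le1/2$. Lemma S3 and $T_d(2.2)\le4.4^d$ give
$$q\le\varepsilon\ \text{on }[\gamma,1],\qquad q\ge1\ \text{on }[-1,0],\qquad0\le q\le e^{3d}\ \text{on }\mathbb R.$$

Let $r_a=1-p_{-a}$, and define
$$J_a(f,f',r)=\mathbb E\Big[\big((p_a-r)I\{l=a\}+(r_a-r)I\{l=-a\}\big)G_a(f(P),f'(P))\Big].$$
Let $V(f)=\sum_a\inf_r\sup_{f'}J_a(f,f',r)$, with the same ranges as in (5.2). Taking $r=r_a$ shows that $V(f_0)\le\varepsilon$.

Next fix $f$ and $r\le1/2$, so that $p_a-r\ge\kappa$.

- If $r\le r_a$, take $f'\equiv a$. Then $G_a\ge q(af)/2\ge0$.
- If $r>r_a$, take $f'=f_0$. Then $G_a\ge q(af)/2$ on $\{l=a\}$, and $G_a\le0$ on $\{l=-a\}$.

In both cases the event $\{l=-a\}$ contributes a nonnegative amount to $J_a$. Consequently,
$$V(f)\ge\frac\kappa2\,\mathbb Eq\{lf(P)\}\ge\frac\kappa2R(f).$$

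Under (N2), $l^*$ and $\mathcal S$ are independent given $(P,l)$. Lemma S2 applies with $D=8dN$ and $\|G_a\|_\infty\le e^{6d}$. Since the summands in (5.2) are affine in $r$, it yields
$$\mathbb E\sup_f|\hat V(f)-V(f)|\le Ce^{6d}(\delta+e^{-m}+n^{-1/7})\le Ce^{-K_m/8}.$$
Hence $\mathbb ER(\hat f_1)\le C(\varepsilon+e^{-K_m/8})$, and (S.1) completes the proof.

**Part (b).** Assume $d\ge1$. Chernoff's bound gives $B_d(x)\le(1-x^2)^d$ for $0\le x\le1$. Since $N\gamma\ge1/2$, Lemma S3 yields
$$\varphi(t)\le2(0.99)^{d-1}\{1-u_N(t)\}\le Ce^{-d/100}\gamma/t\qquad(\gamma\le t\le1).\tag{S.2}$$
Also $\varphi\ge1/2$ on $[-1,0]$.

Let $\rho$ be the conditional mislabeling probability, so that $\kappa\le1-2\rho\le1$. By symmetry of the loss,
$$\mathbb E\varphi\{l^*f(P)\}=\mathbb E\rho+\mathbb E[(1-2\rho)\varphi\{lf(P)\}].\tag{S.3}$$
Apply Lemma S2 with $D=12dN$, separately for the two values of $l^*$. Comparing $\hat f_2$ with $f_0$ in (S.3) gives
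$$\frac\kappa2\,\mathbb ER(\hat f_2)\le C(e^{-d/100}+e^{-m}+n^{-1/7}).$$
This proves (b).

**Part (c).** We may assume $m\gamma^2\ge23$. Under (N3), identity (S.3) holds with $\psi$ in place of $\varphi$ and the sample average $\bar f$ in place of $f(P)$.

Hoeffding's inequality gives $\mathbb E\psi(l\bar f_0)\le e^{-m\gamma^2/8}$. It also shows that, whenever $lf(P)\le0$, the event $l\bar f\le\gamma/4$ has conditional probability at least $1-e^{-m\gamma^2/32}\ge1/2$. Thus $R(f)\le8\mathbb E\psi(l\bar f)$.

Since $\psi$ is $1/\gamma$-Lipschitz, symmetrization and contraction bound the expected uniform deviation by $C/(\gamma\sqrt n)$. Therefore
$$\mathbb ER(\hat f_3)\le C(e^{-m\gamma^2/8}+n^{-1/3}).$$
With exact embeddings, the same argument gives the bound $Cn^{-1/3}$ used in Section 3.

**Part (d).** We first establish that
$$|\chi|\le C\lambda e^{-d/100}\ \text{on }[\gamma,1],\qquad\chi\ge0\ \text{on }[0,\gamma],\qquad\chi\ge\frac{\lambda}{240d}\ \text{on }[-1,0].\tag{S.4}$$
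The first bound follows from (S.2) and $u_M(t)\le3\lambda t/\gamma$. The second follows from the same inequality and $\varphi(-t)\ge1/2$.

For the third, let $0\le t\le1$, so that $\chi(-t)\ge\{6\lambda\varphi(t)+u_M(t)\}/2$. If $t\ge\gamma/(24d)$, then $u_M(t)\ge\lambda/(120d)$. Otherwise $u_N(t)\le1/(8d)$. Coupling the signs shows that $|B_d'|\le(2d+1)/2\le2d$, so $\varphi(t)\ge1/4$. This proves (S.4).

Next, $\chi(t)-\chi(-t)=-u_M(t)$, and hence $\chi(lt)=\chi_e(t)-lu_M(t)/2$. By the variation bound in Lemma S3, the Fourier coefficients of $u_M$ satisfy $|c_\nu|\le1/|\nu|$. Lemma S1(c) then gives
$$|\hat u_M(f;\mathcal S)|\le|u_M(\bar f)|+CM/\sqrt m\le C.$$
Under (N3), $|\mathbb E(\tilde l\mid P,\mathcal S,l)-l|\le\delta/\kappa$. Replacing $\tilde l$ by $l$ therefore changes the mean of (5.3) by at most $C\delta$.

By Lemma S2 with $D=12dN$, criterion (5.3) approximates $\mathbb E\chi\{lf(P)\}$ uniformly, with expected error at most $C(\delta+e^{-m}+n^{-1/7})$. Now (S.4) gives
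$$\mathbb ER(\hat f_4)\le Cd\{e^{-d/100}+(\delta+e^{-m}+n^{-1/7})/\lambda\}.$$
Since $m\ge600d/\gamma$, we have
$$\lambda\ge c\min(1,\gamma\sqrt m)\ge c\sqrt\gamma\ge c\max(n^{-1/12},m^{-1/2}).$$
As $d\le\min(m,L)/600$, it follows that $(e^{-m}+n^{-1/7})/\lambda\le Ce^{-d/100}$. ∎

## S3. Proof of Theorem 3(a)

We combine convex duality with bounds for analytic functions, a strategy used for population recovery by Moitra and Saks (2013) and Polyanskiy, Suresh and Wu (2017).

Index the four points in (R1) as $z_{u,v}$, with $u,v\in\{-1,1\}$. By linear independence, there is $c_k\in(0,1]$ such that every function on these points bounded by $c_k$ is the restriction of a member of $\mathcal F$. Let $P_{x,y}$ be the law of $z_{U,V}$, where $U$ and $V$ are independent signs with means $x$ and $y$. Put $\eta=2\gamma/c_k$, and choose $\gamma_0$ so that $\eta\le1/16$. Then (R2) holds whenever, almost surely,
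$$l(b_0+b_1x+b_2y)\ge\eta\quad\text{for fixed coefficients with }|b_0|+|b_1|+|b_2|\le2.\tag{S.5}$$

In this section and the next, we construct an intermediate label $l'$ that differs from $l$ with conditional probability $\rho\le\delta$. We then obtain $l^*$ by passing $l'$ through the channel (N1). The probability of a correct report is $p_l-\rho(p_1+p_{-1}-1)\in[p_l-\delta,p_l]$, as required. This last step cannot increase total variation distances.

Let $\pi_x$ be the law of $m$ independent signs with mean $x$, and let $\Lambda=\min(L,m)$, so that $\Omega=\sqrt{m\Lambda}$.

**Lemma S4.** *Let $0<a\le1/4$ and $h:\{-1,1\}^m\to[-n,n]$. Suppose the polynomial $g(x)=\int h\,d\pi_x$ satisfies $|g|\le1$ on $[a,1]$ and $\delta|g|\le1$ on $[-1,-a]$. Then*
$$\log|g(z)|\le C\min\{L,\ \Omega a+\sqrt{\Omega aK_m}\}$$
*for real $|z|\le a$. If $a\le\Lambda/(16\Omega)$, the bound also holds for complex $|z|\le a$.*

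*Proof. Step 1: a bound on a disc.* Let $r=\Lambda/(2\Omega)\le1/2$. We claim that $\log|g(z)|\le3\Lambda$ for $|z|\le r$. If $L\le m$, then
$$|g(z)|\le n\Big(\frac{|1+z|+|1-z|}2\Big)^m\le ne^{m(\operatorname{Im}z)^2}\le e^{2L}.$$
If $L>m$, we use Bernstein's inequality: a polynomial of degree at most $m$ bounded by one on $[-1,1]$ has modulus at most $(|w|+\sqrt{|w|^2+1})^m$ at $w\in\mathbb C$. Applied on $[1/2,1]$ with $w=4z-3$, it gives $|g(z)|\le11^m$, proving the claim.

The bound $3\Lambda$ also holds for all real $|z|\le1/4$, since $|g(z)|\le n$ there. If $a>r/8$, then $\Omega a>\Lambda/16$ and the lemma follows. Assume from now on that $a\le r/8=\Lambda/(16\Omega)$.

*Step 2: using both classes.* On the disc $|z|<r$ with $[-r,-a]$ and $[a,r]$ removed, consider the harmonic function
$$3K_m+3\Lambda\Big\{\frac{\operatorname{Re}z^2}{r^2}+\frac{2\operatorname{Re}\sqrt{a^2-z^2}}r\Big\},$$
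with the principal square root. On the slits it is at least $3K_m\ge\min\{\log(1/\delta),3\Lambda\}\ge\log|g|$. On the circle, put $\sigma=|\operatorname{Im}z|/r$. Since $\operatorname{Re}\sqrt{a^2-z^2}\ge|\operatorname{Im}z|$, the expression in braces is at least $1-2\sigma^2+2\sigma\ge1$. The maximum principle for the subharmonic function $\log|g|$ therefore gives
$$\log|g(z)|\le3K_m+6\Omega(3|z|+2a)\qquad(|z|\le r).\tag{S.6}$$

*Step 3: using the endpoint.* Let $s=\max\{2a,K_m/(4\Omega)\}\le r/2$ and $\zeta=(z-a)/s$. By (S.6), $\log|g|\le45\Omega s$ when $|\zeta|\le1$. Moreover, $\log|g|\le0$ when $\zeta\in[0,1]$.

The function $\operatorname{Re}\zeta+2\operatorname{Re}\sqrt{-\zeta}$ is harmonic on the unit disc slit along $[0,1]$, and is nonnegative on the slit. On the circle it equals $1-2\sigma^2+2\sigma\ge1$, where now $\sigma=\operatorname{Re}\sqrt{-\zeta}$. For $|z|\le a$ we have $|\zeta|\le2a/s\le1$, so the maximum principle gives
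$$\log|g(z)|\le135\,\Omega s\sqrt{|\zeta|}\le135\,\Omega\sqrt{2as}\le C(\Omega a+\sqrt{\Omega aK_m}).$$
Together with Step 1, this proves the lemma. ∎

**Lemma S5.** *Let $J\ge2$ be an integer with $2J\eta\le a\le1/4$. Suppose that every $g$ as in Lemma S4 satisfies $|g(x)-g(0)|\le\Gamma$ for real $|x|\le2J\eta$. Then*
$$\mathcal R_2\ge\frac{(1-1/J)\{1-\min(2\Gamma,1/4)\}}{2+14J\Gamma}.$$

*Proof.* For a signed measure $\alpha$, write $\Pi\alpha=\int\pi_x\,\alpha(dx)$, and let $\|\alpha\|$ be the mass of $|\alpha|$. Consider the convex hull $\mathcal C$ of the vectors $\pm\pi_x$ for $x\in[a,1]$, the vectors $\pm\delta\pi_x$ for $x\in[-1,-a]$, and the point masses on $\{-1,1\}^m$ multiplied by $\pm1/n$.

The set $\mathcal C$ is compact, and its polar consists exactly of the functions $h$ in Lemma S4. By separation, $\pi_x-\pi_0\in\Gamma\mathcal C$ for $|x|\le2J\eta$. Put $x_j=2j\eta$. Using this inclusion and its reflection under $x\mapsto-x$, we obtain, for $j=1,\dots,J$,
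$$\pi_{x_j}=\pi_0+\Pi\alpha_j+\delta\Pi\beta_j+e_j/n,\qquad\pi_{x_{j-1}}=\pi_0+\Pi\alpha_j'+\delta\Pi\beta_j'+e_j'/n.\tag{S.7}$$
Here $\alpha_j,\beta_j'$ are supported on $[a,1]$, and $\alpha_j',\beta_j$ on $[-1,-a]$. The norms satisfy $\|\alpha_j\|+\|\beta_j\|+\|e_j\|\le\Gamma$, and likewise with primes.

Let $\mathbf 1_x$ be the unit mass at $x$. Define the nonnegative measures
$$A_j^+=\mathbf 1_{x_j}+\Big(\sum_i|\alpha_i|-\alpha_j\Big)+\delta\Big(\sum_i|\beta_i|-\beta_j\Big)+2\sum_i|\beta_i'|+16\Gamma\,\mathbf 1_1,$$
$$A_j^-=\mathbf 1_{x_{j-1}}+\Big(\sum_i|\alpha_i'|-\alpha_j'\Big)+\delta\Big(\sum_i|\beta_i'|-\beta_j'\Big)+2\sum_i|\beta_i|.$$
Their combined mass $W_j$ lies between $2+16\Gamma$ and $2+14J\Gamma$.

Under hypothesis $j$, let $\mathbb P(x\in\cdot\,,\,l'=\pm1)=A_j^\pm/W_j$. Set $P=P_{x,0}$ and $l=\operatorname{sign}\{x-(2j-1)\eta\}$. Then (S.5) holds. Where $l=-1$, we have $A_j^+\le2\delta\sum_i|\beta_i|\le\delta A_j^-$. Where $l=1$, we similarly have $A_j^-\le\delta A_j^+$. Thus $\mathbb P(l'\ne l\mid P)\le\delta$, and the model satisfies (N2).

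By (S.7), neither $\Pi A_j^+-e_j/n$ nor $\Pi A_j^--e_j'/n$ depends on $j$. The coordinates $V$ carry no information. Hence the unnormalized laws of $(\mathcal S,l')$ under two hypotheses differ in norm by at most $4\Gamma/n$. After normalizing and taking $n$ observations, their total variation distance is at most
$$v=\frac{4\Gamma}{2+16\Gamma}\le\min(2\Gamma,1/4).$$

For $1\le j<J$, the point $x_j$ has label $1$ under hypothesis $j$ and label $-1$ under hypothesis $j+1$. The two probabilities of misclassifying it therefore sum to at least $1-v$. Under each of these hypotheses it has mass at least $1/(2+14J\Gamma)$. Summing over $j$ and averaging over the $J$ hypotheses proves the lemma. ∎

For the first assertion of Theorem 3(a), take $J=2$ and $a=4\eta$. Lemma S4 permits $\Gamma=2e^{C\Psi_2}$, and Lemma S5 applies.

For the second assertion, let $Q=\Omega\gamma K_m$, which we may assume is sufficiently small. Take $a=1/(16\Omega K_m)$ and $J=\lfloor Q^{-1/3}\rfloor$. Then $J\ge2$ and $2J\eta\le a\le\Lambda/(16\Omega)$. Lemma S4 gives $|g|\le C$ on the complex disc of radius $a$, so Schwarz's lemma gives $|g(x)-g(0)|\le C|x|/a$. Lemma S5 with $\Gamma=CJQ$ yields
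$$\mathcal R_2\ge\tfrac12-C(J^{-1}+J^2Q)\ge\tfrac12-CQ^{1/3}.\qquad∎$$

## S4. Proof of Theorem 3(b)

Let
$$b=\max\Big\{\eta,\frac1{4\sqrt m}\Big\}\le\frac14,\qquad\omega=\frac{\eta\,e^{5mb^2}}{2b\delta}.$$
Give weight $1$ to each of $P_{\pm\eta,0}$ and weight $\omega$ to each of the four distributions $P_{\pm b,\pm2b}$, and normalize by $2+4\omega$. Under hypothesis $\sigma=\pm1$, set $l=\operatorname{sign}(y+\sigma x)$. Then (S.5) holds. The two hypotheses disagree on the first two distributions and agree on the other four.

For a sample $\mathcal S$, let $T=\sum_jU_j$. We take densities relative to the uniform law on samples. Let $N_\sigma^\pm(\mathcal S)$ be the unnormalized density of $\mathcal S$ jointly with $l=\pm1$. The sum $N_\sigma^++N_\sigma^-$ does not depend on $\sigma$, and
$$\Delta:=N_1^+-N_{-1}^+=2(1-\eta^2)^{m/2}\sinh(T\operatorname{artanh}\eta).$$
Convexity of $\sinh$ and $\operatorname{artanh}$ for nonnegative arguments gives $|\Delta|\le2(\eta/b)\cosh(T\operatorname{artanh}b)$. The other four distributions have combined density
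$$B\ge4\omega\{(1-b^2)(1-4b^2)\}^{m/2}\cosh(T\operatorname{artanh}b)\ge4\omega e^{-5mb^2}\cosh(T\operatorname{artanh}b).$$
Hence $|\Delta|\le\delta B$ for every sample.

Given $\mathcal S$, let $s=\operatorname{sign}\Delta$ and $\rho=|\Delta|/(N_s^++N_{-s}^-)$. The denominator is at least $B$, so $\rho\le\delta$. Under hypothesis $s$, flip a positive label with probability $\rho$. Under hypothesis $-s$, flip a negative label with probability $\rho$. Leave the other labels unchanged. These mechanisms satisfy (N3), and
$$(1-\rho)N_s^+=N_{-s}^++\rho N_{-s}^-.$$
Thus $(\mathcal S,l')$ has exactly the same law under both hypotheses.

The two risks of any classifier sum to at least $2/(2+4\omega)$, so $\mathcal R_3\ge1/(2+4\omega)$. Since $\eta/b=\min(1,4\eta\sqrt m)$ and $mb^2\le m\eta^2+1/16$, the result follows. ∎

## S5. Proofs of Theorems 1 and 2

**Theorem 1.** Consider $j=2$. If $\Omega\gamma\le K_m$, then $\min\{K_m,\sqrt{\Omega\gamma K_m}\}\ge\Psi_2/2$, and we use Theorem 4(a). Otherwise $\min\{L,\Omega\gamma\}\ge\Psi_2/2$, and we use Theorem 4(b). The lower bounds follow from Theorem 3(a), because $\Omega\gamma K_m\le\Psi_2^2$ whenever $\Psi_2<1$.

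For $j=1$, set $\delta=0$. Then $K_m=\Lambda$ and $\Psi_1=\min\{L,\sqrt{\Omega\gamma\Lambda}\}$. If $\Omega\gamma\le\Lambda$, then $\Psi_1\le\Psi_2\le2\Psi_1$. If $\Omega\gamma>\Lambda$, then $\Lambda=L$, since $\Omega\gamma\le m$, and so $\Psi_1=\Psi_2=L$. This case therefore follows from the case $j=2$.

For $j=3$, combine Theorems 3(b) and 4(c) with $\mathcal R_3\ge\mathcal R_1\ge ce^{-CL}$. None of $\hat f_1,\hat f_2,\hat f_3$ uses the nominal probabilities. ∎

**Theorem 2.** Part (a) for $j=1$ is immediate from Theorem 1 and the form of $\Psi_1$. For $j=2$, expanding the minima gives
$$Q=\Omega\gamma K_m=\min\{m^2\gamma,\ m\gamma K,\ (m\gamma^2K^2L)^{1/2}\}.$$
The fourth product, $\gamma m^{3/2}L^{1/2}$, is redundant because it is at least $\min(m^2\gamma,m\gamma L)$. Thus $Q$ tends to zero or infinity exactly when $m/m_2$ does. Since
$$\min(L,\sqrt Q)\le\Psi_2\le Q+\sqrt Q,$$
Theorem 1 gives the claim.

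For part (b), it suffices to argue along subsequences. Under the first condition, $d_0\to\infty$ and $\delta/(\gamma\sqrt m)\to0$. If $m\gamma^2\to\infty$, Theorem 4(c) applies. If $m\gamma^2$ is bounded, then $\delta/\min(1,\gamma\sqrt m)\to0$, and Theorem 4(d) applies with $d\to\infty$ sufficiently slowly.

Under the second condition, we may assume that either $m/m_2\to0$ or $\gamma\sqrt m/\delta\to0$. In the first case, $\mathcal R_3\ge\mathcal R_2\to1/2$. In the second, Theorem 3(b) gives $\mathcal R_3\to1/2$. ∎
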